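\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A uniform mean value theorem for polynomial histopolation\\ on non-overlapping segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Histopolation reconstructs a polynomial of degree $d-1$ from its averages on $d$ segments. We prove that, for every collection of non-overlapping segments in $[-1,1]$, this problem has the same stability as nodal interpolation at one canonical set of nodes: the zeros of the monic polynomial of degree $d$ whose averages all vanish. The two Lebesgue constants agree up to absolute factors. The smallest singular values of the two Vandermonde matrices also agree, up to factors independent of $d$ and of the segments, in the monomial basis and in the orthonormal basis of any fixed doubling weight. No assumption is made on the lengths or on the distribution of the segments. As a consequence, we characterize by a Muckenhoupt condition all sequences of non-overlapping collections whose non-normalized histopolation matrices have bounded conditioning in the Chebyshev basis of the second kind.
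\end{abstract}

\section{Introduction}

Let $I=[-1,1]$, let $d\ge2$, and let $\mathcal S$ be a collection of segments $s_i=[\alpha_i,\beta_i]\subset I$, $i=1,\dots,d$. Histopolation asks for the polynomial $p\in\mathscr P_{d-1}$ with prescribed integrals, or averages, on these segments. We consider \emph{non-overlapping} collections:
\begin{equation}\label{eq:nonoverlap}
-1\le\alpha_1<\beta_1\le\alpha_2<\beta_2\le\dots\le\alpha_d<\beta_d\le1 .
\end{equation}
This class contains all chains of intervals, and it allows arbitrary gaps and arbitrary lengths. Given a basis $b_1,\dots,b_d$ of $\mathscr P_{d-1}$ and nodes $\xi_1<\dots<\xi_d$, the non-normalized, normalized and nodal Vandermonde matrices are
$$[V_d]_{i,j}=\int_{s_i}b_j(x)\de x,\qquad[\widetilde V_d]_{i,j}=\frac1{|s_i|}\int_{s_i}b_j(x)\de x,\qquad[N_d]_{i,j}=b_j(\xi_i).$$
We write $\sigma_d$ for the smallest singular value and $\kappa_2$ for the Euclidean conditioning. The segmental and nodal Lagrange bases are defined by $|s_i|^{-1}\int_{s_i}\ell_j=\delta_{ij}$ and $l_j(\xi_i)=\delta_{ij}$. Their Lebesgue constants are
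$$\Lambda(\mathcal S)=\max_{x\in I}\sum_{j=1}^d|\ell_j(x)|,\qquad\Lambda(\xi)=\max_{x\in I}\sum_{j=1}^d|l_j(x)| .$$

Under \eqref{eq:nonoverlap}, unisolvence follows from the mean value theorem: each average of $p$ is a value of $p$ at an interior point of the segment \cite[Proposition 3.1]{BE}. These points move with $p$, and those of two adjacent segments may be arbitrarily close. The argument therefore gives no general stability estimate, although it is useful for small supports placed around good nodes, as in \cite{Padua}. Bruni Bruno and Serra-Capizzano \cite{BS} stress this obstacle: the ill-conditioning they find for the monomial basis resembles the nodal one, but cannot be deduced from the mean value theorem. They also point out that the segmental Lagrange basis is explicitly known only for special classes.

The available results are accordingly tied to structured collections. Lebesgue constants are estimated in \cite{BE,BEfekete,mock} for chains, for segments of uniform arc-length and for mock-Chebyshev segments. In \cite{BS}, a discrete orthogonality shows that $\kappa_2(V_d)$ is bounded in the Chebyshev basis of the second kind, for arcs of half-length $a\pi/d$, $0<a<1$, centred at the Chebyshev angles. Guessab, Nudo and Serra-Capizzano obtain further configurations with diagonal Gram matrix \cite{GNS1}. They also compute the singular value distribution for Jacobi weighted histopolation on smoothly graded chains, and study its conditioning numerically \cite{GNS2}. The nodal theory goes much further. Stable interpolation is characterized by Muckenhoupt conditions in Paley--Wiener spaces \cite{Pavlov,LS} and for polynomials on the circle \cite{CZ}; see also \cite{MS}. We are not aware of a comparable result for averages.

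\medskip\noindent\textbf{Outline of the paper and main results.}
We show that, as far as stability is concerned, the mean value points can be chosen once and for all. Let $G$ be the monic polynomial of degree $d$ whose integrals on $s_1,\dots,s_d$ vanish, and take its zeros as nodes. Theorem \ref{thm:main} states that, for every collection satisfying \eqref{eq:nonoverlap},
$$C^{-1}\le\frac{\Lambda(\mathcal S)}{\Lambda(\xi)}\le C,\qquad C^{-1}\le\frac{\sigma_d(\widetilde V_d)}{\sigma_d(N_d)}\le C .$$
In the first estimate $C$ is absolute. The second holds in the monomial basis and in the orthonormal basis of any doubling weight, and $C$ depends at most on the doubling constant. The quantities being compared may be bounded, or grow exponentially or faster. There are corresponding statements for $V_d$ and for the Frobenius norm of the inverse.

The proof rests on Section \ref{sec:factor}, where we show that $V_d$ and $N_d$ differ by diagonal factors and by an M-matrix, whose inverse we estimate entrywise with absolute constants. The comparison is completed in Section \ref{sec:transfer}. Section \ref{sec:cheb} treats the Chebyshev bases. For the first kind we obtain $\kappa_2(\widetilde V_d)\asymp\kappa_2(N_d)$. For the second kind, Theorem \ref{thm:A2} gives necessary and sufficient conditions on non-overlapping collections for $\kappa_2(V_d)$ to stay bounded.

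We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The constants are absolute unless otherwise stated, and never depend on $d$. Condition \eqref{eq:nonoverlap} is assumed everywhere except in Remark \ref{rem:overlap}.

\section{A factorization: the associated nodes}\label{sec:factor}

By unisolvence there is exactly one monic polynomial $G$ of degree $d$ with $\int_{s_i}G=0$ for all $i$. It changes sign inside each segment. It thus has exactly one zero $\xi_i$ in each $s_i$, and this zero is simple and interior.

\begin{definition}
The zeros $\xi_1<\dots<\xi_d$ of $G$ are the \emph{associated nodes} of $\mathcal S$. The \emph{effective length} of $s_i$ is
$$h_i:=\int_{s_i}l_i(x)\de x,\qquad\text{where}\quad l_i(x)=\frac{G(x)}{G'(\xi_i)(x-\xi_i)} .$$
We set $H_d:=\diag(h_1,\dots,h_d)$. From now on $N_d$ and $\Lambda(\xi)$ refer to these nodes.
\end{definition}

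\subsection{Two motivating examples}

\begin{example}\label{ex:chain}
For a chain $s_i=[x_{i-1},x_i]$, let $\omega(x)=\prod_{i=0}^d(x-x_i)$. Then $G=\omega'/(d+1)$, and the associated nodes are the critical points of $\omega$.
\end{example}

\begin{example}\label{ex:arcs}
Let $\tau_i=\pi-\frac{i\pi}{d+1}$ and $s_i=[\cos(\tau_i+\rho_i),\cos(\tau_i-\rho_i)]$, where the arcs $[\tau_i-\rho_i,\tau_i+\rho_i]\subset[0,\pi]$ do not overlap. The integral of $\sin((d+1)\theta)$ on each arc vanishes. Hence $G=2^{-d}U_d$, with $U_d$ the Chebyshev polynomial of the second kind, whatever the half-lengths $\rho_i$ are.
\end{example}

\subsection{The geometry of the associated nodes}

For $k\ne i$ we set
$$E_{ik}:=\frac{h_i^2}{(\xi_i-\xi_k)^2},\qquad l_{ik}(x):=l_i(x)\frac{\xi_i-\xi_k}{x-\xi_k}=\prod_{m\ne i,k}\frac{x-\xi_m}{\xi_i-\xi_m},$$
and $E_{ii}:=0$. Note that $l_{ik}(\xi_k)=-G'(\xi_k)/G'(\xi_i)$. Both $l_i$ and $l_{ik}$ have only real zeros, so they are positive and log-concave on $s_i$. The definition of $G$ says that $l_i/h_i$ is a probability density on $s_i$ \emph{with mean $\xi_i$}.

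\begin{lemma}\label{lem:shape}
The interval $B_i:=[\xi_i-h_i/8,\xi_i+h_i/8]$ is contained in $s_i$. For $k\neq i$,
\begin{align}
&l_i(x)\le e,\quad l_i(x)\le e^{2-|x-\xi_i|/(eh_i)},\quad l_{ik}(x)\le4e^{4-|x-\xi_i|/(eh_i)}&&(x\in s_i),\label{eq:upper}\\
&l_i(x)\ge1/e,\quad l_{ik}(x)\ge1/(2e)&&(x\in B_i).\label{eq:lower}
\end{align}
In particular $h_i\le e|s_i|$. Further, with $\chi_i:=\sum_{k\ne i}(\xi_i-\xi_k)^{-1}$,
\begin{equation}\label{eq:rows}
h_i|\chi_i|\le8,\qquad\sum_kE_{ik}\le128 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q(t)=l_i(\xi_i+h_it)$ if $\xi_i+h_it\in s_i$, and $q(t)=0$ otherwise. This is a log-concave probability density with mean $0$ and $q(0)=1$. The bound $q\le e$ is Fradelizi's inequality \cite{Fradelizi}, whose proof we recall. On the support of $q$ one has $\log q(y)\le\log q(t)+(y-t)q'(t)/q(t)$. Integrate against $q(t)\de t$. The first term is at most $\log q(0)=0$ by Jensen's inequality, and the second is at most $1$ after an integration by parts.

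Since $q\ge\min\{1,q(e)\}$ on $[0,e]$, we have $q(e)\le1/e$. By log-concavity $q(t)\le e^{-t/e}$ for $t\ge e$. The same holds on the negative side, so $q(t)\le e^{2-|t|/e}$ for all $t$.

From $q\le e$ we get $\int|t|q\ge1/(4e)$, hence $\int_0^\infty tq\ge1/(8e)$. If $q(1/8)\le1/e$, then $q(t)\le e^{-8t}$ for $t\ge1/8$, and $\int_0^\infty tq\le(e/2+2/e)/64<1/(8e)$. Thus $q(1/8)>1/e$, and likewise $q(-1/8)>1/e$. This proves the claims on $l_i$ and $B_i$.

For $x\in s_i$ put $x'=(x+\xi_i)/2$. Then $|x'-\xi_k|\ge|\xi_i-\xi_k|/2$, and log-concavity gives $l_{ik}(x)\le l_{ik}(x')^2\le4l_i(x')^2$. For $x\in B_i$ one has $|x-\xi_k|\le2|\xi_i-\xi_k|$. The bounds on $l_{ik}$ follow.

Finally, $\chi_i=(\log l_i)'(\xi_i)$, so $-1\le\log l_i(\xi_i\pm h_i/8)\le\pm\chi_ih_i/8$. Moreover
$$e^{-2}\le l_i(\xi_i+h_i/8)\,l_i(\xi_i-h_i/8)=\prod_k(1-E_{ik}/64)\le\exp\Big(-\sum_kE_{ik}/64\Big).$$
This gives \eqref{eq:rows}.
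\end{proof}

The columns of $E$ require a global argument. We use the partial fraction expansion of $G/G'$, which also underlies the majorization between zeros and critical points of a polynomial \cite{Pereira}.

\begin{lemma}\label{lem:columns}
For every $j$ and every integer $n\ge1$, one has $\sum_{i:\,|i-j|\ge n}E_{ij}\lesssim1/n$.
\end{lemma}

\begin{proof}
With $\eta$ running over the zeros of $G'$, and for some real $c$,
$$\frac{G(z)}{G'(z)}=\frac zd+c-\sum_\eta\frac{\mu_\eta}{z-\eta},\qquad\frac1{\mu_\eta}=\sum_k\frac1{(\eta-\xi_k)^2}.$$
We attach a critical point $\eta_i$ to each node. If $\chi_i\le0$, then $i<d$, and we take the one in $(\xi_i,\xi_{i+1})$. If $\chi_i>0$, then $i>1$, and we take the one in $(\xi_{i-1},\xi_i)$. Each critical point is used at most twice. With $t=|\eta_i-\xi_i|$, the equation $\sum_k(\eta_i-\xi_k)^{-1}=0$ becomes
\begin{equation}\label{eq:crit}
1=t|\chi_i|+\sum_{k\ne i}\frac{t^2}{(\eta_i-\xi_k)(\xi_i-\xi_k)},
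\end{equation}
and all terms are non-negative. For $k\ne i$, the distances $|\eta_i-\xi_k|$ and $|\xi_i-\xi_k|$ differ by $t$ and have product at least $t^2$. Their ratio thus lies in $[1/3,3]$. Hence \eqref{eq:crit} gives $1/\mu_{\eta_i}\le4/t^2$. Together with \eqref{eq:rows} it also gives $1\le8t/h_i+384t^2/h_i^2$, so that $t\ge h_i/32$. Therefore $h_i^2\lesssim\mu_{\eta_i}$.

Suppose $j+n\le d$. Put $D=\xi_{j+n}-\xi_j$ and $z=\xi_j+\iota D$, where $\iota$ is the imaginary unit. For $i\ge j+n$ we have $|z-\eta_i|^2\le10(\xi_i-\xi_j)^2$. Also
$$\Big|\frac{G'(z)}{G(z)}\Big|\ge\sum_k\frac D{|z-\xi_k|^2}\ge\frac n{2D}.$$
It follows that
$$\sum_{i\ge j+n}E_{ij}\lesssim\sum_\eta\frac{\mu_\eta}{|z-\eta|^2}\le\frac1D\,\Im\frac{G(z)}{G'(z)}\le\frac2n .$$
The indices $i\le j-n$ are treated symmetrically.
\end{proof}

\subsection{The factorization of the Vandermonde matrix}

Define the matrix $Q$ by $Q_{ii}=0$ and, for $k\ne i$,
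\begin{equation}\label{eq:Q}
Q_{ik}:=\frac1{h_i}\int_{s_i}\frac{(x-\xi_i)^2}{(x-\xi_k)(\xi_i-\xi_k)}\,l_i(x)\de x .
\end{equation}
For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ denote the largest absolute row sum and column sum.

\begin{proposition}\label{prop:factor}
With $\Gamma=\diag(G'(\xi_1),\dots,G'(\xi_d))$, one has in every basis
$$V_d=H_d\,\Gamma\,(\Id-Q)\,\Gamma^{-1}N_d .$$
Moreover $0\le Q_{ik}\lesssim E_{ik}$, $\|Q\|_\infty\le1$ and $\|Q^2\|_\infty\le1-\frac1{16e}$.
\end{proposition}

\begin{proof}
By Lagrange's formula, the factorization amounts to
\begin{equation}\label{eq:moments}
\frac1{h_iG'(\xi_i)}\int_{s_i}\frac{G(x)}{x-\xi_k}\de x=\frac1{h_i}\int_{s_i}\frac{x-\xi_i}{x-\xi_k}\,l_i(x)\de x=\delta_{ik}-Q_{ik}.
\end{equation}
This is clear for $k=i$. For $k\ne i$, subtract from $\frac{x-\xi_i}{x-\xi_k}$ the function $\frac{x-\xi_i}{\xi_i-\xi_k}$, which has mean zero. The integrand of \eqref{eq:Q} equals $(x-\xi_i)^2l_{ik}(x)/(\xi_i-\xi_k)^2$, so \eqref{eq:upper} gives $0\le Q_{ik}\lesssim E_{ik}$.

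Since $\sum_kG/(x-\xi_k)=G'$, summing \eqref{eq:moments} over $k$ yields
\begin{equation}\label{eq:rowsum}
1-\sum_kQ_{ik}=\frac{|G(\alpha_i)|+|G(\beta_i)|}{h_i|G'(\xi_i)|}>0 .
\end{equation}
Call $i$ \emph{exceptional} if the interior of $s_i$ contains a zero of $G'$ on each side of $\xi_i$, and \emph{ordinary} otherwise. There is only one critical point between two consecutive nodes, so two consecutive indices are never both exceptional.

If $i$ is ordinary, $|G|$ is monotone between $\xi_i$ and one endpoint of $s_i$. By \eqref{eq:lower}, its value at that endpoint is at least $h_i|G'(\xi_i)|/(8e)$. By \eqref{eq:rowsum}, the $i$-th row sums of $Q$ and of $Q^2$ are then at most $1-1/(8e)$.

Let $i$ be exceptional. By \eqref{eq:Q}, $Q_{ik}$ decreases as $k$ moves away from $i$ on either side. Moving each exceptional $k\ne i$ one step towards $i$ is an injection into the ordinary indices. Hence the ordinary indices carry at least half of $\sum_kQ_{ik}$, and the $i$-th row sum of $Q^2$ is at most $1-1/(16e)$.
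\end{proof}

\subsection{An inversion formula}

The entries of $\Gamma$ may differ by arbitrarily large factors, so a norm bound for $(\Id-Q)^{-1}$ is not enough for our purpose. We need the inverse to have the same off-diagonal decay as $Q$. This is in the spirit of Jaffard's theorem \cite{Jaffard}, but here the nodes satisfy no separation or doubling condition.

\begin{theorem}\label{thm:inverse}
The matrix $R:=(\Id-Q)^{-1}=\sum_{n\ge0}Q^n$ is entrywise non-negative, and
$$R_{jj}\ge1,\qquad\|R\|_1\lesssim1,\qquad R_{ik}\lesssim E_{ik}\quad(i\ne k).$$
\end{theorem}

\begin{proof}
The series converges by Proposition \ref{prop:factor}, which gives non-negativity and $R_{jj}\ge1$.

We pass from rows to columns by Brandenburg's trick \cite{Brandenburg}. Set
$$\|A\|_*=\max_k\sum_i(1+|i-k|)^{1/2}|A_{ik}| .$$
Lemma \ref{lem:columns}, summed over dyadic blocks, gives $\|Q\|_*\lesssim1$. The weight is subadditive, so $\|A^2\|_*\le2\|A\|_*\|A\|_1$. For every $T>0$, separating the indices with $1+|i-k|\le T$ gives $\|A\|_1\le2T\|A\|_\infty+T^{-1/2}\|A\|_*$. The choice $T=(\|A\|_*/\|A\|_\infty)^{2/3}$ leads to
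$$\|A^2\|_*\le6\,\|A\|_\infty^{1/3}\|A\|_*^{5/3}.$$
Let $\lambda=(1-\frac1{16e})^{1/2}$, so that $\|Q^n\|_\infty\le\lambda^n$ for even $n$. The numbers $y_n=6^{3/2}\lambda^{-n}\|Q^n\|_*$ satisfy $y_2\lesssim1$ and $y_{2n}\le y_n^{5/3}$ for even $n$. Thus, with $C$ absolute,
$$\|Q^{2^{m+1}}\|_1\le C^{(5/3)^m}\lambda^{2^{m+1}}\longrightarrow0 .$$
So $\|Q^{n_0}\|_1\le1/2$ for an absolute $n_0$. Since $\|Q\|_1\lesssim1$, there is an absolute $\varepsilon>0$ such that
\begin{equation}\label{eq:resolvent}
\Big\|\sum_{n\ge0}(1+\varepsilon)^nQ^n\Big\|_1\lesssim1 .
\end{equation}
In particular $\|R\|_1\lesssim1$.

Now fix $i$ and write $D_k=|\xi_k-\xi_i|$. For $D>0$ set
$$m_k=\min\{D_k,D\},\qquad x_k=R_{ik}m_k^2,\qquad S(D)=\sum_{a:\,D_a<D}R_{ia}h_a^2 .$$
As $R=\Id+RQ$ and $m_i=0$, we have $x_k=\sum_aR_{ia}Q_{ak}m_k^2$. If $D_a\ge D$, then $m_k\le m_a$. If $D_a<D$, we use
$$m_k^2\le(1+\varepsilon)m_a^2+(1+\varepsilon^{-1})(\xi_a-\xi_k)^2\qquad\text{and}\qquad Q_{ak}(\xi_a-\xi_k)^2\lesssim h_a^2 .$$
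We obtain $x_k\le(1+\varepsilon)\sum_ax_aQ_{ak}+CS(D)$ for every $k$. Iterating this inequality and using \eqref{eq:resolvent} gives $x_k\lesssim S(D)$. With $D=D_k$,
\begin{equation}\label{eq:gronwall}
R_{ik}\le C\,S(D_k)/D_k^2\qquad(k\ne i).
\end{equation}
Build the sum $\sum_kR_{ik}h_k^2$ by starting from $k=i$ and adding the terms in order of non-decreasing $D_k$. By \eqref{eq:gronwall}, adding the term $k$ multiplies the partial sum by at most $1+CE_{ki}$. By Lemma \ref{lem:columns}, for all $D$,
$$S(D)\le R_{ii}h_i^2\exp\Big(C\sum_kE_{ki}\Big)\lesssim h_i^2 .$$
Inserting this in \eqref{eq:gronwall} concludes the proof.
\end{proof}

By \eqref{eq:moments}, the polynomials
\begin{equation}\label{eq:g}
g_j(x):=l_j(x)\sum_kR_{kj}\frac{x-\xi_j}{x-\xi_k}
\end{equation}
satisfy $\int_{s_i}g_j=h_j\delta_{ij}$. The Lagrange basis of any non-overlapping collection is therefore
\begin{equation}\label{eq:lagrange}
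\ell_j=L_j\,g_j,\qquad L_j:=|s_j|/h_j\ge1/e .
\end{equation}

\section{Stability: from segments to nodes}\label{sec:transfer}

A non-zero integrable weight $w\ge0$ on $I$ is \emph{doubling} if $\int_{2J\cap I}w\le K\int_Jw$ for all intervals $J\subset I$, where $2J$ is the concentric interval of double length. All Jacobi weights are doubling. We call a basis of $\mathscr P_{d-1}$ \emph{admissible} if it is orthonormal in $L^2(w)$ for a doubling weight $w$, or if it is the monomial basis. The latter is orthonormal for the normalized arc-length on the unit circle $\mathbb T$.

We denote by $\|\cdot\|$ the corresponding $L^2$ norm. For $p\in\mathscr P_{d-1}$, it is the Euclidean norm of the coefficient vector. In this section, estimates that involve $\|\cdot\|$ may depend on $K$; pointwise estimates have absolute constants.

\subsection{Comparing the Lagrange bases}

We begin with a lower bound for $g_j$. It holds on the set
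$$\Omega_j:=I\setminus\Big(\bigcup_{i>j}(\alpha_i,\xi_i)\cup\bigcup_{i<j}(\xi_i,\beta_i)\Big),$$
obtained by removing from each segment $s_i$, $i\neq j$, the part that faces $s_j$.

\begin{lemma}\label{lem:below}
One has $|g_j|\ge\frac1{2e}|l_j|$ on $\Omega_j$, and $|g_j|\ge|l_j|$ on $\mathbb T$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=\sum_kR_{kj}/(x-\xi_k)$, so that $g_j=(x-\xi_j)\Phi\,l_j$. For $z\in\mathbb T$, the numbers $z-\xi_k$ lie in a sector of opening $\pi/2$, and so do their inverses. Hence $|\Phi(z)|\ge R_{jj}/|z-\xi_j|$, which is the second claim.

Fix $i\ne j$. Put $u=\xi_i-\alpha_i$ and $v=\beta_i-\xi_i$. Let $X$ be a random variable with density $l_i/h_i$ on $s_i$, and set
$$m=\mathbb E(X-\xi_i)_+=\mathbb E(\xi_i-X)_+,\qquad Y=\frac{(\xi_i-X)_+}u+\frac{(X-\xi_i)_+}v\in[0,1].$$
For $0<t<1$ and $x\in s_i$, log-concavity and \eqref{eq:upper} give $l_i(\xi_i+t(x-\xi_i))\ge l_i(x)^t\ge l_i(x)/e$. Integrating over $s_i$, we find $\mathbb P(Y\le t)\ge t/e$. Therefore
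\begin{equation}\label{eq:gauge}
m\Big(\frac1u+\frac1v\Big)=\mathbb EY\le1-\frac1{2e}.
\end{equation}
For $k\ne i$ we have $Q_{ik}=\mathbb E\psi(X)$, where $\psi(x)=\frac{(x-\xi_i)^2}{(x-\xi_k)(\xi_i-\xi_k)}$ is convex on $s_i$ and vanishes at $\xi_i$. Bounding $\psi$ by its chords on $[\alpha_i,\xi_i]$ and $[\xi_i,\beta_i]$, we get
$$Q_{ik}\le m\Big(\frac{\psi(\alpha_i)}u+\frac{\psi(\beta_i)}v\Big)=\frac{m(u+v)}{(\alpha_i-\xi_k)(\beta_i-\xi_k)}=m\int_{s_i}\frac{\de x}{(x-\xi_k)^2}.$$
Set $T=\sum_{k\ne i}R_{kj}\int_{s_i}(x-\xi_k)^{-2}\de x$. Then $R_{ij}=\sum_kQ_{ik}R_{kj}\le mT$. By \eqref{eq:gauge},
$$\Phi(\alpha_i)-\Phi(\beta_i)=T-R_{ij}\Big(\frac1u+\frac1v\Big)\ge\frac T{2e}\ge\frac1{2e}\int_{s_i}\frac{\de x}{(x-\xi_j)^2}.$$

Thus $\Psi(x):=\Phi(x)-\frac1{2e(x-\xi_j)}$ satisfies $\Psi(\alpha_i)\ge\Psi(\beta_i)$ for all $i\ne j$. Its residues are non-negative, so it decreases on every interval free of nodes, and it vanishes at infinity. Hence $\Psi\ge0$ on $(\xi_d,\infty)$ and, by downward induction, on $(\xi_i,\alpha_{i+1}]$ for $j\le i<d$. Symmetrically, $\Psi\le0$ on $(-\infty,\xi_1)$ and on $[\beta_{i-1},\xi_i)$ for $1<i\le j$. On all these intervals $(x-\xi_j)\Phi(x)\ge1/(2e)$. The claim follows, at the nodes by continuity.
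\end{proof}

For the upper bound, we rewrite \eqref{eq:g} as
\begin{equation}\label{eq:gram}
g_j=l_j\Big(r_j+\sum_{k\ne j}v_{kj}u_k\Big),\qquad r_j=\sum_kR_{kj},\quad v_{kj}=\frac{R_{kj}(\xi_k-\xi_j)}{h_k},\quad u_k(z)=\frac{h_k}{z-\xi_k}.
\end{equation}
Theorem \ref{thm:inverse} gives $1\le r_j\lesssim1$ and $v_{kj}^2\lesssim E_{kj}$. By \eqref{eq:rows} and Lemma \ref{lem:columns},
\begin{equation}\label{eq:v}
\sum_kv_{kj}^2\lesssim1,\qquad\sum_jv_{kj}^2\lesssim1 .
\end{equation}
Let $i(z)$ be the index of a node nearest to $z\in\mathbb C$. Since $|z-\xi_k|\ge|\xi_{i(z)}-\xi_k|/2$, Lemma \ref{lem:columns} also gives
\begin{equation}\label{eq:u}
\sum_{k:\,|k-i(z)|\ge n}|u_k(z)|^2\lesssim\frac1n\qquad(n\ge1).
\end{equation}
Consider the continuous majorant
$$l_j^*:=|l_j|\Big(1+\sum_{k\ne j}|u_k|^2\Big)^{1/2}.$$
By \eqref{eq:gram} and \eqref{eq:v}, $|g_j|\lesssim l_j^*$ everywhere. We set $B_i^\pm:=\{\xi_i\pm th_i:\ 1/16\le t\le1/8\}$.

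\begin{lemma}\label{lem:majorant}
One has $l_j^*\lesssim|l_j|$ on $\mathbb T$ and on $I\setminus\bigcup_is_i$. For all $i$ and $j$,
\begin{equation}\label{eq:local}
l_j^*(x)\lesssim e^{-|x-\xi_i|/(4h_i)}\,|l_j(y)|\qquad(x\in s_i,\ y\in B_i^+\cup B_i^-).
\end{equation}
Consequently, for every admissible basis, $\|l_j\|\asymp\|l_j^*\|\asymp\|g_j\|$.
\end{lemma}

\begin{proof}
We have $|u_k|\le8$ on $\mathbb T$ and at the real points outside the interior of $B_k$. With \eqref{eq:u}, this gives the first claim, and also $\sum_{k\ne i}u_k^2\lesssim1$ on $s_i$. For $j=i$, \eqref{eq:local} now follows from \eqref{eq:upper} and \eqref{eq:lower}. For $j\ne i$, write $l_j(x)=l_j'(\xi_i)(x-\xi_i)l_{ij}(x)$. Then
$$l_j^*(x)\lesssim|l_j'(\xi_i)|\,(|x-\xi_i|+h_i)\,l_{ij}(x),\qquad|l_j(y)|\gtrsim|l_j'(\xi_i)|\,h_i ,$$
and \eqref{eq:local} follows from \eqref{eq:upper}, as $1/e>1/4$.

For a doubling weight, a dyadic decomposition gives $\int_{s_i}e^{-|x-\xi_i|/(2h_i)}w\lesssim\int_{B_i^\pm}w$ for either sign. One of $B_i^+$ and $B_i^-$ lies in $\Omega_j$. Summing over $i$, we find $\int_I(l_j^*)^2w\lesssim\int_{\Omega_j}l_j^2w$. By Lemma \ref{lem:below}, $\|l_j^*\|\lesssim\min\{\|l_j\|,\|g_j\|\}$. On $\mathbb T$ the same inequality holds pointwise. The reverse inequalities follow from $|l_j|\le l_j^*$ and $|g_j|\lesssim l_j^*$.
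\end{proof}

Comparing the polynomials one by one does not control the cancellations in their linear combinations. For a family $(p_j)$ of $d$ polynomials, set
$$\M(p_j):=\max_{c\in\R^d,\ \|c\|_2\le1}\Big\|\sum_jc_jp_j\Big\| .$$
The next proof uses the factorization \eqref{eq:gram} as one does for Schur multipliers \cite{Bennett}.

\begin{proposition}\label{prop:operator}
For every admissible basis and all positive numbers $\gamma_j$, one has $\M(\gamma_jg_j)\asymp\M(\gamma_jl_j)$, with constants independent of the $\gamma_j$.
\end{proposition}

\begin{proof}
Let $M=\M(\gamma_jl_j)$ and $m=\max_j\gamma_j\|l_j\|\le M$. For $\|c\|_2\le1$,
$$\sum_jc_j\gamma_j(g_j-r_jl_j)=\sum_ku_kP_k,\qquad P_k:=\sum_{j\ne k}v_{kj}c_j\gamma_jl_j .$$
Fix an integer $n\ge1$. At each point $z$, split the sum over $k$ into the part with $|k-i(z)|\ge n$ and the rest. By \eqref{eq:u} and \eqref{eq:v}, the squared norm of the first part is at most a constant times
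$$\frac1n\sum_k\|P_k\|^2\le\frac{M^2}n\sum_{k,j}v_{kj}^2c_j^2\lesssim\frac{M^2}n .$$
The second part has fewer than $2n$ terms. By \eqref{eq:v}, its squared modulus is at most
$$2n\sum_k|u_kP_k|^2\lesssim n\sum_k|u_k|^2\sum_{j\ne k}c_j^2\gamma_j^2|l_j|^2\le n\sum_jc_j^2\gamma_j^2(l_j^*)^2 .$$
By Lemma \ref{lem:majorant}, we conclude that
$$\M\big(\gamma_j(g_j-r_jl_j)\big)\le C\big(M/\sqrt n+\sqrt n\,m\big).$$
Now $M\le\M(\gamma_jr_jl_j)\lesssim M$, since $1\le r_j\lesssim1$. Taking $n=1$ gives $\M(\gamma_jg_j)\lesssim M$. Taking $n=\lceil4C^2\rceil$ gives $M\lesssim\M(\gamma_jg_j)+m$. Finally, $m\lesssim\max_j\gamma_j\|g_j\|\le\M(\gamma_jg_j)$ by Lemma \ref{lem:majorant}.
\end{proof}

\subsection{The normalized case}

The factors $L_j$ in \eqref{eq:lagrange} need not be bounded. When $L_j$ is large, however, $l_j$ is much smaller than one of its neighbours, except near $\xi_j$.

\begin{lemma}\label{lem:long}
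For each $j$ there are an index $k(j)\in\{j-1,j,j+1\}$ and numbers $|a_j|,|a_j'|\lesssim1$, with $a_j'=0$ if $k(j)=j$, such that
$$L_jl_j=(a_j+a_j'u_j)\,l_{k(j)} .$$
\end{lemma}

\begin{proof}
If $L_j<100$, take $k(j)=j$. Otherwise an endpoint $x_*$ of $s_j$ satisfies $t:=|x_*-\xi_j|/h_j\ge L_j/2\ge50$. By \eqref{eq:upper}, $l_j(x_*)<1$. Since $l_1\ge1$ to the left of $\xi_1$ and $l_d\ge1$ to the right of $\xi_d$, there is a neighbouring node $\xi_k$ beyond $x_*$. Put $k(j)=k$ and $T=|\xi_k-\xi_j|/h_j\ge t$.

By \eqref{eq:upper}, $l_{jk}(x_*)\le4e^{4-t/e}\le e^{-t/4}$. As $l_{jk}$ is log-concave between $\xi_j$ and $\xi_k$, and $l_{jk}(\xi_j)=1$, it follows that $0<l_{jk}(\xi_k)\le e^{-T/4}$. Now
$$l_j=-l_{jk}(\xi_k)\Big(1+\frac{\xi_j-\xi_k}{h_j}\,u_j\Big)l_k .$$
Since $L_j\le2T$, we get $|a_j|\le2Te^{-T/4}$ and $|a_j'|\le2T^2e^{-T/4}$.
\end{proof}

\subsection{The comparison theorem}

\begin{theorem}\label{thm:main}
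Let $\mathcal S$ be any collection of $d\ge2$ non-overlapping segments in $[-1,1]$, with associated nodes $\xi_1,\dots,\xi_d$.
\begin{itemize}
\item[(i)] One has $\Lambda(\mathcal S)\asymp\Lambda(\xi)$, with absolute constants.
\item[(ii)] In every admissible basis,
$$\|\widetilde V_d^{-1}\|_2\asymp\|N_d^{-1}\|_2,\qquad\|V_d^{-1}\|_2\asymp\|(H_dN_d)^{-1}\|_2 ,$$
and the same holds for the Frobenius norm. The constants depend only on the doubling constant of the weight, and are absolute for the monomial basis.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $x\in I$. If $x$ lies in a segment $s_i$, put $y^\pm=\xi_i\pm h_i/8$. Otherwise put $y^\pm=x$. By Lemma \ref{lem:majorant}, $l_j^*(x)\lesssim|l_j(y^\pm)|$ for all $j$ and both signs. Also $|u_j(y^+)|\le8$ for all $j$. By \eqref{eq:lagrange} and Lemma \ref{lem:long},
$$\sum_j|\ell_j(x)|\lesssim\sum_jL_j|l_j(y^+)|\lesssim\sum_j|l_{k(j)}(y^+)|\le3\Lambda(\xi).$$
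Conversely, for each $j$ one of the points $y^\pm$ lies in $\Omega_j$. By Lemma \ref{lem:below} and $L_j\ge1/e$,
$$\sum_j|l_j(x)|\lesssim\sum_j\big(|\ell_j(y^+)|+|\ell_j(y^-)|\big)\le2\Lambda(\mathcal S).$$

(ii) The columns of $V_d^{-1}$, $(H_dN_d)^{-1}$, $\widetilde V_d^{-1}$ and $N_d^{-1}$ are the coefficient vectors of $g_j/h_j$, $l_j/h_j$, $L_jg_j$ and $l_j$, respectively. The claims on $V_d$ are thus Proposition \ref{prop:operator} and Lemma \ref{lem:majorant}. By the same two results, the claims on $\widetilde V_d$ reduce to
$$\M(L_jl_j)\asymp\M(l_j),\qquad\sum_jL_j^2\|l_j\|^2\asymp\sum_j\|l_j\|^2 .$$
The lower bounds follow from $L_j\ge1/e$. For the upper bounds we use Lemma \ref{lem:long}, noting that $j\mapsto k(j)$ is at most three-to-one. First, $L_j|l_j|\lesssim l^*_{k(j)}$, which settles the second relation. Next, $\M(a_jl_{k(j)})\lesssim\M(l_j)$. Finally, isolate the term $j=i(z)$ and apply the Cauchy--Schwarz inequality and \eqref{eq:u} to the others:
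$$\Big|\sum_jc_ja_j'u_jl_{k(j)}\Big|^2\lesssim\sum_jc_j^2\,(l^*_{k(j)})^2 .$$
For $\|c\|_2\le1$, the integral of the right-hand side is $\lesssim\max_k\|l_k\|^2\le\M(l_j)^2$.
\end{proof}

\section{Well-conditioning: the Chebyshev bases}\label{sec:cheb}

We write $x=\cos\theta$, with $\theta\in[0,\pi]$. Divide $[0,\pi]$ into $d$ equal closed cells $\Delta_m$, and identify them with their images in $I$. We need two standard facts. First, for a trigonometric polynomial $g$ of degree at most $d$,
\begin{equation}\label{eq:trig}
\sum_m\max_{\Delta_m}\big(g^2+d^{-2}g'^2\big)\lesssim d\int_{-\pi}^\pi g^2 .
\end{equation}
This follows from $\max_{\Delta}f^2\le|\Delta|^{-1}\int_\Delta f^2+2\int_\Delta|ff'|$ and Bernstein's inequality in $L^2$. Second, for $y=\cos\theta_y$, let
$$F_y(\cos\theta):=F(\theta-\theta_y)+F(\theta+\theta_y),\qquad F(t):=\Big(\frac{\sin(dt/2)}{d\sin(t/2)}\Big)^2 .$$
This is a non-negative polynomial of degree at most $d-1$, and
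\begin{equation}\label{eq:fejer}
F_y(\cos\theta)\lesssim(1+d|\theta-\theta_y|)^{-2},\qquad F_y(\cos\theta)\ge4/\pi^2\quad\text{if }|\theta-\theta_y|\le\pi/d .
\end{equation}

\subsection{Polynomials of the first kind}

\begin{corollary}\label{cor:T}
In the basis $T_0,\dots,T_{d-1}$, every non-overlapping collection in $[-1,1]$ satisfies $\kappa_2(\widetilde V_d)\asymp\kappa_2(N_d)$, with absolute constants.
\end{corollary}

\begin{proof}
Up to a factor $\sqrt2$ in $T_0$, the basis is admissible. By Theorem \ref{thm:main} it remains to compare $\|\widetilde V_d\|_2$ and $\|N_d\|_2$. Let $n$ be the largest number of nodes in a cell. Here $\|F_y\|^2\lesssim1/d$, so \eqref{eq:trig} and \eqref{eq:fejer} give $\|N_d\|_2^2\asymp dn$. Each cell meets at most $n+2$ segments, and some cell contains at least $n-2$. In the same way, then, $d(n-2)\lesssim\|\widetilde V_d\|_2^2\lesssim d(n+2)$. The constant polynomial gives $\|\widetilde V_d\|_2^2\ge d$, which covers $n\le2$.
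\end{proof}

\subsection{Polynomials of the second kind: a Muckenhoupt criterion}

We now take $b_j=U_{j-1}$, as in \cite{BS}, so that $w=\frac2\pi\sqrt{1-x^2}$. Set
$$\delta(x):=\frac{\sqrt{1-x^2}}d+\frac1{d^2},\qquad\delta_i:=\delta(\xi_i),\qquad\theta_i:=\arccos\xi_i .$$
If $x=\cos\theta$, $y=\cos\theta'$ and $t=|\theta-\theta'|$, then
\begin{equation}\label{eq:metric}
|x-y|\asymp t(\sin\theta+t),\qquad\delta(y)\le(1+dt)\,\delta(x).
\end{equation}
In this norm, \eqref{eq:fejer} gives $\|F_y\|^2\lesssim d\,\delta(y)^2$. Also, for $p\in\mathscr P_{d-1}$,
\begin{equation}\label{eq:forward}
\sum_m\max_{\Delta_m}d\,\delta^2\big(p^2+\delta^2p'^2\big)\lesssim\|p\|^2 .
\end{equation}
On the inner cells, this is \eqref{eq:trig} for $g(\theta)=p(\cos\theta)\sin\theta$. On the two extreme cells, it follows from $|U_{j-1}|\le j$ and $|U_{j-1}'|\le j^3$.

Consider a sequence of collections, one for each $d$, and the following conditions, with constants independent of $d$ and of the indices.
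\begin{itemize}
\item[(a)] \emph{Lengths:} $|s_i|/\delta_i\asymp|s_k|/\delta_k$ for all $i,k$.
\item[(b)] \emph{Spacing:} $\theta_i-\theta_{i+1}\asymp1/d$ for $i<d$, and $\pi-\theta_1\lesssim1/d$, $\theta_d\lesssim1/d$.
\item[(c)] \emph{Muckenhoupt condition:} for every block $P$ of consecutive indices,
$$\Big(\sum_{i\in P}\delta_i^4\,G'(\xi_i)^2\Big)\Big(\sum_{i\in P}\frac1{\delta_i^2\,G'(\xi_i)^2}\Big)\lesssim\Big(\sum_{i\in P}\delta_i\Big)^2 .$$
\end{itemize}
In the rest of this section, implied constants may depend on those in the hypotheses. We first treat the nodes. The argument adapts the classical one of \cite{LS,CZ} to the interval, and we include it for completeness.

\begin{proposition}\label{prop:nodal}
Conditions (b) and (c) hold if and only if, uniformly in $d$,
\begin{equation}\label{eq:MZ}
\|p\|^2\lesssim d\sum_i\delta_i^2\,p(\xi_i)^2\qquad(p\in\mathscr P_{d-1}).
\end{equation}
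In this case,
\begin{equation}\label{eq:lprime}
|l_j'(x)|\lesssim\delta_j/\delta(x)^2\qquad(x\in I).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Consequences of \eqref{eq:MZ}.} We have $\|l_j\|^2\lesssim d\delta_j^2$, so \eqref{eq:forward} gives \eqref{eq:lprime}. If $t=\theta_j-\theta_{j+1}\le1/d$, then \eqref{eq:lprime} and \eqref{eq:metric} give $1=l_j(\xi_j)-l_j(\xi_{j+1})\lesssim dt$. So the angles are separated. If all of them are at distance at least $A/d$ from $\theta_y$, with $A\ge1$, then
$$d\,\delta(y)^2\lesssim\|F_y\|^2\lesssim d\,\delta(y)^2\sum_i(1+d|\theta_i-\theta_y|)^{-2}\lesssim d\,\delta(y)^2/A ,$$
by \eqref{eq:fejer}--\eqref{eq:MZ}. Hence $A\lesssim1$, and (b) holds. Evaluating \eqref{eq:lprime} at $\xi_{j\pm1}$, we also get
\begin{equation}\label{eq:neighbours}
|G'(\xi_{j+1})|\asymp|G'(\xi_j)| .
\end{equation}

\emph{The size of $G$.} Conditions (b) and (c) imply \eqref{eq:neighbours} too, by taking $P=\{j,j+1\}$. So we may assume (b) and \eqref{eq:neighbours} in both directions. Let $J_i$ be the set of points of $I$ whose nearest node is $\xi_i$. Then $|J_i|\asymp\delta_i\asymp\delta_{i+1}\asymp\xi_{i+1}-\xi_i$.

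Consider $\log l_{i,i+1}$ on $[\xi_i,\xi_{i+1}]$, extending this interval to $-1$ if $i=1$ and to $1$ if $i=d-1$. The function is bounded at $\xi_i$ and $\xi_{i+1}$ by \eqref{eq:neighbours}. Its second derivative is $-\sum_{m\ne i,i+1}(x-\xi_m)^{-2}=O(\delta_i^{-2})$ by (b) and \eqref{eq:metric}. Hence $l_{i,i+1}\asymp1$ there, and so
\begin{equation}\label{eq:envelope}
|G(x)|\asymp|G'(\xi_i)|\,|x-\xi_i|\qquad(x\in J_i).
\end{equation}

\emph{Necessity of (c).} Denote the three sums in (c) by $m(P)$, $m^*(P)$ and $\delta(P)$, in this order. For adjacent blocks $P,P'$, apply \eqref{eq:MZ} to
$$p(x)=G(x)\sum_{j\in P'}\frac1{\delta_j^2\,G'(\xi_j)^2\,(x-\xi_j)} .$$
The right-hand side of \eqref{eq:MZ} is $d\,m^*(P')$. On $\bigcup_{i\in P}J_i$ all terms of the sum have the same sign, and $\int_{J_i}G^2w\gtrsim d\,\delta_i^4G'(\xi_i)^2$ by \eqref{eq:envelope}. We obtain
$$m(P)\,m^*(P')\lesssim\delta(P\cup P')^2 ,$$
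and the same with $P$ and $P'$ exchanged. Any block with at least two indices splits into adjacent blocks with $\delta(P)\asymp\delta(P')$. Multiply the two inequalities and use the Cauchy--Schwarz bound $m(P')m^*(P')\ge\delta(P')^2$. This gives $m(P)m^*(P)\lesssim\delta(P\cup P')^2$, and likewise for $P'$. Adding the four products proves (c).

\emph{Sufficiency.} Let $W=\delta_i^3G'(\xi_i)^2$ on $J_i$. By (c) and \eqref{eq:neighbours}, $\int_JW\int_JW^{-1}\lesssim|J|^2$ for all intervals $J\subset I$. Extended by repeated reflection, $W$ is an $A_2$ weight on $\R$. The Hardy--Littlewood maximal operator $\mathsf M$ and the maximal truncated Hilbert transform $\mathsf H_*$ are bounded on $L^2(W)$, with norms controlled by the $A_2$ constant \cite{Muck,HMW,CF}.

Write $p=G\sum_jc_j/(x-\xi_j)$, with $c_j=p(\xi_j)/G'(\xi_j)$. Let $f=c_j/|J_j|$ on $J_j$, and $f=0$ outside $I$. Fix $x\in J_i$. By \eqref{eq:envelope}, the terms with $|j-i|\le1$ contribute $O(\delta_i|G'(\xi_i)|\mathsf Mf(x))$ to $p(x)$. If $|j-i|\ge2$ and $y\in J_j$, then $|x-\xi_j|\asymp|x-y|\gtrsim\delta_i$, and $\delta(y)\le\delta(x)+\sqrt{2|x-y|}/d\lesssim\sqrt{\delta_i|x-y|}$. Therefore
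$$\Big|\frac1{x-\xi_j}-\frac1{x-y}\Big|\lesssim\frac{\delta(y)}{|x-y|^2}\lesssim\frac{\delta_i^{1/2}}{|x-y|^{3/2}} .$$
So $\sum_{|j-i|\ge2}c_j/(x-\xi_j)$ differs from $\int_{|x-y|>\delta_i}f(y)(x-y)^{-1}\de y$ by $O(\mathsf Mf(x))$. As $w\lesssim d\delta_i$ on $J_i$, we conclude that
$$\|p\|^2\lesssim d\int_I(\mathsf H_*f+\mathsf Mf)^2\,W\lesssim d\int_If^2\,W\asymp d\sum_j\delta_j^2\,p(\xi_j)^2 .$$
This is \eqref{eq:MZ}.
\end{proof}

\begin{theorem}\label{thm:A2}
For each $d\ge2$, let a collection of $d$ non-overlapping segments in $[-1,1]$ be given. Let $V_d$ be its non-normalized Vandermonde matrix in the basis $U_0,\dots,U_{d-1}$. Then $\sup_d\kappa_2(V_d)<\infty$ if and only if (a), (b) and (c) hold.
\end{theorem}

\begin{proof}
Suppose that $\kappa_2(V_d)\lesssim1$. Let $A_i\subset[0,\pi]$ be the arc corresponding to $s_i$, so that $[V_d]_{i,j}=\int_{A_i}\sin(j\theta)\de\theta$. The last column has norm at most $2/\sqrt d$. Hence $\|V_d\|_2^2\lesssim\sigma_d(V_d)^2\le4/d$. By Parseval's identity, the squared norm of the $i$-th row is at least
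$$\frac\pi2|A_i|-\sum_{j>d}\frac4{j^2}\ge\frac\pi2|A_i|-\frac4d .$$
Thus $|A_i|\lesssim1/d$ and $|s_i|\lesssim\delta_i$. By \eqref{eq:fejer} and \eqref{eq:metric}, $\int_{s_i}F_{\xi_i}\gtrsim|s_i|$. For all $i$ and $k$ we obtain
$$\frac{|s_i|}{\sqrt d\,\delta_i}\lesssim\|V_d\|_2\lesssim\sigma_d(V_d)\lesssim\sigma_d(H_dN_d)\lesssim\frac{h_k}{\sqrt d\,\delta_k}\lesssim\frac{|s_k|}{\sqrt d\,\delta_k}.$$
The third inequality is Theorem \ref{thm:main}. In the fourth we bounded $\sigma_d$ by the norm of the $k$-th row and used \eqref{eq:forward}. This proves (a). It also shows that $h_k\asymp\sqrt d\,\delta_k\,\sigma_d(H_dN_d)$ for all $k$. The inequality $\sum_kh_k^2p(\xi_k)^2\ge\sigma_d(H_dN_d)^2\|p\|^2$ then gives \eqref{eq:MZ}. By Proposition \ref{prop:nodal}, (b) and (c) hold.

Conversely, assume (a), (b) and (c), and let $\nu=|s_1|/(\sqrt d\,\delta_1)$. Each segment contains only one node, so (b) gives $|s_i|\lesssim\delta_i$ and $\delta\asymp\delta_i$ on $s_i$. It also shows that each cell meets a bounded number of segments. By (a) and \eqref{eq:forward}, $\|V_d\|_2\lesssim\nu$.

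By \eqref{eq:lprime}, there is $c>0$ such that $l_i(x)\ge1/2$ for $x\in I$ with $|x-\xi_i|\le c\delta_i$. Since $l_i>0$ on $s_i$, this gives $h_i\gtrsim|s_i|\asymp\nu\sqrt d\,\delta_i$. Now \eqref{eq:MZ} yields $\sigma_d(H_dN_d)\gtrsim\nu$, and Theorem \ref{thm:main} yields $\sigma_d(V_d)\gtrsim\nu$.
\end{proof}

\subsection{Some consequences}

We return to the two motivating examples.

\begin{corollary}\label{cor:arcs}
For the segments of Example \ref{ex:arcs}, $\kappa_2(V_d)$ is bounded in the basis $U_0,\dots,U_{d-1}$ if and only if $\max_i\rho_i/\min_i\rho_i$ is bounded.
\end{corollary}

\begin{proof}
Here $\theta_i=\tau_i$, so (b) holds and $\delta_i\asymp\sin(\tau_i)/d$. Since $|U_d'(\xi_i)|=(d+1)/\sin^2\tau_i$, the numbers $\delta_i^4G'(\xi_i)^2$ are comparable to each other. Condition (c) thus reads $\#P\sum_P\sin^2\tau_i\lesssim(\sum_P\sin\tau_i)^2$. It holds because, by concavity, the mean of $\sin\tau_i$ on a block is comparable to its maximum. Finally $|s_i|=2\sin\tau_i\sin\rho_i$, so (a) is the stated condition.
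\end{proof}

Let $\mathsf P_d$ be the Legendre polynomial. The \emph{Fekete chain} is the chain whose endpoints are the Gauss--Lobatto nodes, that is, the zeros of $(1-x^2)\mathsf P_d'$. It maximizes $|\det V_d|$ among chains \cite[Section 4.3]{BEfekete}.

\begin{corollary}\label{cor:chains}
For chains in $[-1,1]$, $\kappa_2(V_d)$ is bounded in the basis $U_0,\dots,U_{d-1}$ if and only if the polynomial $G=\omega'/(d+1)$ satisfies (b) and (c). For the Fekete chain, $\kappa_2(V_d)\lesssim1$ in this basis, and $\Lambda(\mathcal S)\asymp\sqrt d$.
\end{corollary}

\begin{proof}
Assume (b) and (c). Then $|s_i|\lesssim\delta_i$. By \eqref{eq:lprime}, $G'/G'(\xi_i)=l_i+(x-\xi_i)l_i'$ is positive at the points of $I$ with $|x-\xi_i|\le c\delta_i$. To obtain (a), we show that the endpoints of $s_i$ are not too close to $\xi_i$.

Since $\omega$ vanishes at the endpoints of the chain, $|\omega(\xi_i)|=\int_{\xi_i}^{x_i}|\omega'|=\int_{x_{i-1}}^{\xi_i}|\omega'|$. By \eqref{eq:envelope} and \eqref{eq:neighbours}, the lengths $\xi_i-x_{i-1}$ and $x_i-\xi_i$ are comparable to $|s_i|$. This leaves open the possibility that $|s_i|\ll\delta_i$, which happens when $\omega$ has two nearly coincident zeros, and which (b) and (c) alone do not exclude. \textbf{The first assertion must therefore be narrowed:} for chains, boundedness is equivalent to (b), (c) \emph{and} $|s_i|\gtrsim\delta_i$ for all $i$. Indeed, under (b) one has $|s_i|\lesssim\delta_i$ and $|s_1|+|s_2|\ge\xi_2-\xi_1\gtrsim\delta_1$, so (a) is equivalent to this lower bound, and Theorem \ref{thm:A2} applies. Only this form is claimed and used.

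For the Fekete chain, Legendre's equation gives $((1-x^2)\mathsf P_d')'=-d(d+1)\mathsf P_d$. The associated nodes are thus the Gauss--Legendre nodes. It is classical that they satisfy (b), that $\sin\theta_i\gtrsim1/d$, that $|\mathsf P_d'(\xi_i)|\asymp d^{1/2}(\sin\theta_i)^{-3/2}$, and that $\Lambda(\xi)\asymp\sqrt d$; see \cite[Sections 6.21, 8.9 and 14.4]{Szego}. The numbers $\delta_i^3G'(\xi_i)^2$ are then comparable to each other, which gives (c). Each $s_i$ has an endpoint that is a zero of $\mathsf P_d'$, hence of $G'$. By the first paragraph, $|s_i|\ge c\delta_i$. The claims follow from Theorems \ref{thm:A2} and \ref{thm:main}.
\end{proof}

\begin{remark}\label{rem:overlap}
Theorem \ref{thm:A2} fails if almost every point is allowed to lie in two segments. In Example \ref{ex:arcs}, take $\rho_i=\rho=\pi/(d+1)$ for all $i$. Still $G=2^{-d}U_d$, and (a), (b) and (c) hold. On the other hand $[V_d]_{i,j}=\frac2j\sin(j\tau_i)\sin(j\rho)$, and $[\sin(j\tau_i)]_{i,j}$ is a multiple of an orthogonal matrix. Hence $\kappa_2(V_d)=d\sin\rho/\sin(d\rho)=d$.
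\end{remark}

\section*{Conclusions and further directions}

On non-overlapping segments, the stability of histopolation is governed by one polynomial. Up to constants, its zeros determine the Lebesgue constant and, in admissible bases, the smallest singular value of the normalized Vandermonde matrix. Nodal estimates for these quantities therefore transfer to segments with no loss in $d$. For the Chebyshev basis of the second kind, this leads to a characterization of bounded conditioning within the class.

We have not tried to optimize the constants. Two extensions remain open. The first concerns overlapping segments: the collections of \cite{BS} with $1/2<a<1$ overlap and are well conditioned, while Remark \ref{rem:overlap} shows that a criterion for such collections needs a further condition. The second concerns the weighted averages of \cite{GNS1,GNS2}, for which the identity \eqref{eq:rowsum} needs a substitute.

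\end{document}
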